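# HOW FAR ORDERING REACHES: MATCHING BOUNDS FOR CONSTANT-STEP STOCHASTIC EXTRAGRADIENT AT TYPICAL AND AT SELECTED EPOCHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A well-chosen component order reduces the error of stochastic extragradient (SEG). We determine how much any sequence of orders can achieve in the worst case. The setting is a sum of $n$ strongly monotone affine operators in fixed dimension $d\ge6$, with $n$ even, condition number $\kappa$ above an absolute constant, and small constant steps. When the extrapolation step is half the update step $\beta$, the best error that can be held at every epoch end is $\Theta(\beta^2(n+\kappa))$, in normalized units. Antithetic herding of the offsets can incur $\Omega(\beta^2n\kappa)$; herding the Jacobians as well attains the optimum. At selected epochs the term $n$ disappears. Under a step cap smaller by $\log^2n$, a schedule of period $O(\log^2n)$ reaches $\widetilde O(\beta^2\kappa)$ once per period, and in the worst case no subsequence of iterates does better. The optimal squared error after $K$ epochs, for large $K$, $d\ge7$ and steps in our range, is therefore $\widetilde\Theta((nK)^{-4})$. The upper bounds use orders built from the component values and Jacobians at the solution, and they extend to smooth operators.

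## 1 INTRODUCTION

Each epoch of SEG may use a new permutation, so a later epoch can repair what an earlier one did. We study the limits of such repairs for

$$F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad z\in\mathbb R^d.$$

The components are $L$-Lipschitz and $\mu$-strongly monotone, with $\kappa=L/\mu$ and $\|F_i(z^*)\|\le\rho$. SEG uses an extrapolation step $\alpha$ and an update step $\beta$.

*Ordering as Control* (Anonymous, 2027; henceforth OAC) herds the offsets $F_i(z^*)$ and alternates the resulting order with its reverse. The order-dependent error that remains is $\widetilde O(\beta^2L\rho\,n\kappa)$. OAC's lower bounds concern random reshuffling and fixed orders. They leave open whether a longer or adaptive schedule can remove the factor $n$, the factor $\kappa$, or further powers of $\beta$.

**Two error scales.** The answer depends on which iterates must be accurate. With $\theta=\alpha-\beta/2$, put

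$$\mathcal E_{\rm sel}=\kappa\rho|\theta|+\beta^2L\rho\,\kappa,\qquad \mathcal E_{\rm all}=\kappa\rho|\theta|+\beta^2L\rho\,(n+\kappa).\tag{1}$$

For constant steps $0\le\alpha\le\beta\lesssim\min\{1/(nL),\mu/L^2\}$ and affine components, we prove three statements.

- **Bound it.** For even $n$ and large enough $\kappa$, one six-dimensional instance defeats every schedule. All late iterates have error $\Omega(\mathcal E_{\rm sel})$, and the mean epoch-end error is $\Omega(\mathcal E_{\rm all})$ (Theorem 1).
- **Hold it.** Herding offsets and Jacobians together, followed by reversal, gives $O(d^4\mathcal E_{\rm all})$ at all late epoch ends (Theorem 2). In fixed dimension, herding offsets alone can be worse by a factor of order $\min\{n,\kappa\}$ (Proposition 1).
- **Time it.** If also $\beta\lesssim1/(nL\log^2n)$, moving a few components from epoch to epoch gives $\widetilde O(\mathcal E_{\rm sel})$ once every $O(\log^2n)$ epochs (Theorem 3). This yields the optimal last-iterate rate for large $K$ (Corollary 1).

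The upper bounds need no genericity assumption. They extend to smooth operators at the cost of a curvature term. Their limiting forms also hold for OAC's single-call step, for which that paper has no antithetic theorem.

## 2 RELATED WORK

*Optimized orders* for SGD attain squared error $\widetilde O((nK)^{-2})$ through herding (Lu et al., 2022), which is optimal over all permutations at constant step (Cha et al., 2023). Rajput et al. (2021) gave earlier lower bounds for arbitrary permutations and introduced flip-flop sampling. *Reversal* is also analysed by Shaw & Whalley (2025) and Nguyen et al. (2026). For SEG, Chae et al. (2024) combine it with the ratio $\alpha=\beta/2$, which we adopt, and with anchoring. Their rate $\widetilde O(1/(nK^4))$ uses random orders and is the best listed for strongly monotone problems in the survey of Emmanouilidis (2027). OAC's herded bound corresponds to $\widetilde O(1/(n^2K^4))$. Richardson–Romberg extrapolation (Emmanouilidis et al., 2026) combines runs with different steps and lies outside our model. *Order barriers* for splitting methods with positive coefficients are due to Sheng (1989) and Suzuki (1991). Beauchard et al. (2024) trace them to a quadratic obstruction to controllability (Sussmann, 1983). That obstruction is the idea behind Theorem 1(a). The classical statements are local in time, whereas ours bounds the long-run error for schedules that may depend on the instance and on the steps.

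## 3 SETUP

Let $n\ge2$ and assume:

(A1) Every $F_i$ is $L$-Lipschitz.

(A2) Every $F_i$ is $\mu$-strongly monotone.

(A3) Every $DF_i$ is $\Lambda$-Lipschitz. Affine instances have $\Lambda=0$.

Write $b_i=F_i(z^*)$, $M_i=DF_i(z^*)$ and $\bar M=\frac1n\sum_iM_i$. Thus $\sum_ib_i=0$ and $\|b_i\|\le\rho$. A *schedule* $i_1,i_2,\dots$ is a concatenation of permutations of $[n]$. Step $t$ is

$$z_t=z_{t-1}-\beta F_{i_t}(z_{t-1}-\alpha r).\tag{2}$$

SEG takes $r=F_{i_t}(z_{t-1})$. The *single-call step* of OAC takes for $r$ the value returned at the previous visit to $i_t$, with arbitrary initial records.

**Scope.** Steps are *admissible* if

$$0\le\alpha\le\beta,\qquad 0<\beta\le c_0\min\{1/(nL),\ \mu/L^2\},\tag{3}$$

where $c_0$ is a sufficiently small absolute constant. The letters $c,C$ denote positive absolute constants. As in OAC, $\widetilde O$ hides a polynomial in $d$ and $\log n$.

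**Ordering routines.** We use two results, valid in any $m$-dimensional normed space for vectors of norm at most one. A zero-sum family can be *ordered* so that all prefix sums have norm at most $m$ (Grinberg & Sevast'yanov, 1980). Any sequence can be *signed* so that all prefix sums have norm at most $2m$ (Bárány & Grinberg, 1981).

### 3.1 The forcing sequence: what a schedule controls

For a schedule define

$$P_t=\sum_{s\le t}b_{i_s},\qquad S_t=\sum_{s\le t}(M_{i_s}-\bar M),\qquad h_t=M_{i_t}P_{t-1/2}.$$

A half-integer subscript denotes the average of its two neighbours. Over an epoch with order $\pi$, the $h_t$ sum to OAC's term $X(\pi)$ plus $\frac12\sum_iM_ib_i$. Our results depend on how that sum is distributed in time.

A schedule is *$D$-balanced* if $\|P_t\|\le D\rho$ and $\|S_t\|\le DL$ for all $t$. Every schedule is $n$-balanced, so we take $1\le D\le n$. A schedule is *palindromic* if it has a period $N$, divisible by $n$, with $i_{N+1-t}=i_t$.

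**Lemma 1 (Reference orbit).** *Assume (A1)–(A3) and (3). Take a $D$-balanced palindromic schedule with $\beta NL\le1/2$. The recursion*

$$w_t=(I-\beta\bar M)w_{t-1}+\beta^2h_t\tag{4}$$

*has a unique $N$-periodic solution, and $\|w_t\|\le2\beta^2NDL\rho$. Put $z_t^\circ=z^*-\beta P_t+(I-\beta S_t)w_t$. Then SEG satisfies*

$$\|z_t-z_t^\circ\|\le e^{-\beta\mu t/4}\|z_0-z_0^\circ\|+C\kappa\rho|\theta|+C\beta^2D^2\,\frac{L^2\rho+\Lambda\rho^2}{\mu}.\tag{5}$$

*For the single-call step, the last two terms bound $\limsup_t\|z_t-z_t^\circ\|$. Both conclusions also hold when the run starts at any other epoch of the period.*

At epoch ends $z_t^\circ=z^*+w_t$. The upper bounds therefore reduce to making $w_t$ small at the required times.

## 4 THE LIMITS OF CONTROL

### 4.1 Bound it: one instance against all schedules

**Theorem 1 (Lower bounds).** *There is an absolute constant $\kappa_0$ with the following property. For every even $n$, every $L,\mu$ with $\kappa\ge\kappa_0$, and every $\rho>0$, there is an affine instance in $\mathbb R^6$ satisfying (A1)–(A2), with $\rho/2\le\|b_i\|\le\rho$, on which SEG obeys*

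$$\text{(a)}\quad\liminf_{t\to\infty}\|z_t-z^*\|\ge c\,\mathcal E_{\rm sel},\qquad\quad\text{(b)}\quad\liminf_{K\to\infty}\frac1K\sum_{k<K}\|z_{kn}-z^*\|\ge c\,\mathcal E_{\rm all}$$

*for all admissible steps, all schedules and all starting points. From one fixed starting point within $\rho/(2L)$ of $z^*$, the bound in (a) holds at every $t$.*

The theorem holds for each sequence of permutations, so it covers random and adaptive rules. No component dominates, as OAC's upper bounds also require. At $\alpha=\beta$ both scales are $\Theta(\beta\kappa\rho)$, so plain herding is already optimal for the total error, up to the factors hidden in $\widetilde O$.

The two parts have different causes. In (a), the components rotate the iterate in opposite directions about a common centre. Damping moves the iterate off the circle through $z^*$, and reordering the rotations cannot bring it back. In (b), one component carries a spike in two coordinates with different decay rates. The two coordinates require different average positions of the spike within the epoch.

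### 4.2 Hold it: herding the Jacobians

**Theorem 2 (Every epoch).** *Under (A1)–(A3) there is an order $\pi$, independent of the steps, such that alternating $\pi$ with its reverse gives*

$$\limsup_{k\to\infty}\|z_{kn}-z^*\|\le Cd^4\big(\mathcal E_{\rm all}+\beta^2\Lambda\rho^2/\mu\big)$$

*for all admissible steps. This holds for SEG and for the single-call step.*

For SEG in fixed dimension, two epochs thus achieve the worst-case optimum of Theorem 1(b). Longer cancellation patterns, such as Thue–Morse alternation, can improve only the constant. The order in Theorem 2 herds the pairs $(M_i-\bar M,b_i)$, and the Jacobians cannot be dropped.

**Proposition 1 (Offsets alone do not suffice).** *For all sufficiently large even $n$ and all sufficiently large $\kappa$, there is an affine instance in $\mathbb R^2$ and an order with $\max_t\|P_t\|=\rho$ for which the following holds. If SEG alternates this order with its reverse, with $\alpha=\beta/2$ and $\beta$ small enough in terms of the instance, then*

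$$\liminf_{k\to\infty}\|z_{kn}-z^*\|\ge c\,\beta^2L\rho\,n\kappa.$$

### 4.3 Time it: accuracy at selected epochs

Theorem 1(b) constrains an average over epochs. A schedule can still arrange for the error to be much smaller at prescribed times.

**Theorem 3 (Selected epochs).** *Under (A1)–(A3) there is a periodic schedule, independent of the steps and with a period of $O(\log^2n)$ epochs, with the following property. Let the steps be admissible with $\beta\le c/(nL\log^2n)$. Given $K$, start the schedule so that epoch $K$ completes a period. Then SEG satisfies*

$$\|z_{Kn}-z^*\|\le e^{-\beta\mu nK/4}\big(\|z_0-z^*\|+\rho/L\big)+\widetilde O\big(\mathcal E_{\rm sel}+\beta^2\Lambda\rho^2/\mu\big).$$

*For the single-call step, the last term bounds the limit superior over period ends.*

The construction keeps all but $\widetilde O(1)$ components in one fixed relative order. The others are placed so that the forcing $h_t$ is nearly orthogonal to every polynomial in $t$ of degree at most $\lceil\log_2n\rceil$. Reversal by itself guarantees orthogonality only to constants and to weights symmetric about the middle of the period.

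**Corollary 1 (Optimal rate).** *Let $T=nK$, with $K\ge C\kappa\log^2n\log T$ and $T\ge C\kappa^2\log T$.*

*(i) Under (A1)–(A3), SEG with $\beta=2\alpha=8\log T/(\mu T)$ and the schedule of Theorem 3 satisfies*

$$\|z_T-z^*\|\le\frac{\|z_0-z^*\|}{T^2}+\widetilde O\left(\frac{(L^2\rho+\Lambda\rho^2)\log^2T}{\mu^3T^2}\right).$$

*(ii) For even $n$ and $\kappa\ge\kappa_0$, there is an affine instance in $\mathbb R^7$, with $\|z_0-z^*\|\le\rho/L$, on which SEG has $\|z_T-z^*\|\ge cL^2\rho/(\mu^3T^2)$ for all admissible steps and all schedules.*

## 5 LIMITATIONS AND CONCLUSION

For affine sums in fixed dimension, the two scales in (1) describe the worst-case reach of ordering. The first is exact up to logarithms, and the second up to a constant. At $\alpha=\beta/2$, the exponent of $\beta$ in OAC's antithetic bound cannot be improved. Its coefficient $n\kappa$ can be lowered to $n+\kappa$ at every epoch, and to $\widetilde O(\kappa)$ at selected epochs.

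Our schedules use the ideal offsets, as OAC's analysis does, and also the ideal Jacobians. They show what ordering can achieve, and we make no claim about practical cost. The powers of $d$ and $\log n$ are not optimized. The lower bounds concern two-call SEG with constant steps in the range (3). They do not cover varying steps or past extragradient.

## A THE REFERENCE ORBIT AND THEOREM 2

**Proof roadmap.** This appendix reduces the dynamics to (4) by a change of variables of the kind used in classical averaging. Appendix B proves Theorem 1. Appendix C builds the schedule of Theorem 3. Appendix D proves Corollary 1 and Proposition 1.

Throughout, $z^*=0$. Replacing $F_i(z)$ by $F_i(\rho z/L)/\rho$ normalizes $L=\rho=1$. It turns $(\alpha,\beta,\mu,\Lambda)$ into $(\alpha L,\beta L,1/\kappa,\Lambda\rho/L^2)$ and measures distance in units of $\rho/L$. Appendices A and C use these units.

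*Proof of Lemma 1.* **The periodic solution.** Since $\beta\le\mu$, we have $\|I-\beta\bar M\|\le(1-2\beta\mu+\beta^2)^{1/2}\le1-\beta\mu/2$. Hence (4) has a unique periodic solution.

The palindrome gives $P_{N-t}=-P_t$ and $h_{N+1-t}=-h_t$, which is OAC's reversal identity. Summing (4) over a period therefore gives $\bar M\sum_tw_t=0$, so $w$ has mean zero.

Let $W=\max_t\|w_t\|$. Each increment of $w$ has norm at most $\beta W+\beta^2D$, so $W\le N(\beta W+\beta^2D)$. Using $\beta N\le1/2$ and $\beta D\le1$,

$$W\le2\beta^2ND\le\beta D,\qquad\|w_t-w_{t-1}\|\le2\beta^2D,\qquad\|z_t^\circ\|\le3\beta D.$$

**The one-step defect.** Let $G_i(z)=z-\beta F_i(z-\alpha b_i)$. By (A1)–(A2), this map is a $(1-\beta\mu/2)$-contraction. By (A3), it differs from $z-\beta b_i-\beta M_iz+\alpha\beta M_ib_i$ by at most $\frac12\beta\Lambda\|z-\alpha b_i\|^2$.

Take $i=i_t$ and $z=z_{t-1}^\circ$. Since $S_{t-1}+M_i=S_t+\bar M$, the affine expression equals

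$$z_t^\circ+\beta S_t(w_t-w_{t-1})+\beta^2M_iS_{t-1}w_{t-1}+\beta\theta M_ib_i.$$

Hence $\|G_i(z_{t-1}^\circ)-z_t^\circ\|\le\beta\delta$, where $\delta=|\theta|+(3+8\Lambda)\beta^2D^2$.

Let $\epsilon_t=\|z_t-z_t^\circ\|$, and let $\eta_t=\|r-b_{i_t}\|$ for the value $r$ used at step $t$. Step (2) differs from $G_{i_t}$ by at most $\beta^2\eta_t$, so

$$\epsilon_t\le(1-\beta\mu/2)\epsilon_{t-1}+\beta^2\eta_t+\beta\delta.\tag{6}$$

**Two calls.** For SEG, $\eta_t\le\epsilon_{t-1}+3\beta D$. Substituting in (6) and using $\beta\le\mu/4$ proves (5).

**One call.** Let $t'>t-2n$ be the previous visit to $i_t$. Then

$$\eta_t\le\|z_{t'-1}\|+\beta(1+\eta_{t'})\le\epsilon_{t'-1}+4\beta D+\beta\eta_{t'}.\tag{7}$$

Choose $B\ge\max\{8\beta D,4\delta/\mu\}$ such that $\epsilon_t\le B$ and $\eta_t\le2B$ throughout the first epoch. For $\beta\le\mu/8$, inequalities (6) and (7) preserve these bounds.

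The limits superior $\bar\epsilon,\bar\eta$ are therefore finite. They satisfy $\bar\eta\le2\bar\epsilon+8\beta D$ and $\bar\epsilon\le2\kappa(\beta\bar\eta+\delta)$, which give $\bar\epsilon\le4\kappa(\delta+8\beta^2D)$. No part of the argument depends on the starting epoch. ∎

*Proof of Theorem 2.* The pairs $(M_i-\bar M,b_i)$ sum to zero in a space of dimension $d^2+d$. Each has norm at most $2$ in the norm $\max\{\|M\|,\|b\|\}$. The Grinberg–Sevast'yanov theorem orders them with prefix sums of norm at most $2(d^2+d)$.

This order followed by its reverse is palindromic with $N=2n$, and it is $D$-balanced for some $D\le4d^2$. Apply Lemma 1. At epoch ends, $\|z_t^\circ\|=\|w_t\|\le4\beta^2nD$. ∎

## B PROOF OF THEOREM 1

Here we rescale to $L=\rho=2$. Then $\mu\le2/\kappa_0$ is small and $\beta\le c_0\min\{1/n,\mu\}$. All $O(\cdot)$ constants are absolute.

Let $J(x,y)=(y,-x)$. Give half of the components the sign $u_i=1$ and the others $u_i=-1$. The instance is the direct sum of three planar blocks:

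| Block | $M_i$ | $b_i$ |
|---|---|---|
| I | $\mathrm{diag}(1,\mu)+u_iJ$ | $u_ie_1$ |
| II | $\mathrm{diag}(\mu,4\mu)+u_iJ$ | $u_ie_1$ |
| III | $\mathrm{diag}(1,2)$ | $\frac12(\mathbf 1_{i=1}-\frac1n)(1,1)$ |

It satisfies (A1)–(A2), with $\sum_ib_i=0$ and $\sqrt2\le\|b_i\|\le2$. Each step is a contraction, because

$$\|I-\beta M_i+\alpha\beta M_i^2\|\le1-\beta\mu+6\beta^2\le1-\beta\mu/2.\tag{8}$$

Trajectories with the same schedule therefore merge, and it suffices to prove (a) from one starting point. Start block I at $(0,-1/40)$, block II at $(0,1/40)$, and block III at zero.

### B.1 An energy identity

Consider block I or II, with state $z=(x,y)$ and diagonal part $\Delta=\mathrm{diag}(\lambda,\nu)$. With $v=z+e_2$, a component of sign $u$ is $F_u(z)=\Delta z+uJv$. Define

$$Q(z)=\tfrac12(\|v\|^2-1)=y+\tfrac12\|z\|^2,\qquad q(z)=(\lambda-\tfrac\nu2)x^2+\tfrac\nu2y^2.$$

Since $J$ is skew, $\langle v,F_u(z)\rangle=\nu Q(z)+q(z)$ for either sign.

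Write $M=\Delta+uJ$ and $g=F_u(z)$. Put $\hat z=z-\alpha g$, $\hat v=v-\alpha g$ and $\hat g=F_u(\hat z)=g-\alpha Mg$. The step $z^+=z-\beta\hat g$ satisfies exactly

$$\frac{Q(z^+)-Q(z)}\beta=-\langle\hat v,\hat g\rangle-\theta\langle g,\hat g\rangle-\frac{\alpha\beta}2\langle Mg,\hat g\rangle.$$

Suppose $\|z\|\le2$. Then $\langle Mg,\hat g\rangle=\langle\Delta g,g\rangle+O(\beta)$ and $Q(\hat z)=Q(z)-\alpha\langle\hat v,\hat g\rangle+O(\beta^2)$. Insert the latter into $\langle\hat v,\hat g\rangle=\nu Q(\hat z)+q(\hat z)$ and solve for $\langle\hat v,\hat g\rangle$. Since $\beta\le\mu$ and $\nu\le4\mu$, we obtain

$$\frac{Q(z^+)-Q(z)}\beta=-\frac{\nu Q(z)+q(\hat z)}{1+\alpha\nu}-\theta\langle g,\hat g\rangle-\frac{\alpha\beta}2\langle\Delta g,g\rangle+O(\mu\beta^2).\tag{9}$$

If $\|z\|\le1/20$, then $\|g-ue_1\|\le1/10$. In that case $g_1^2\ge1/2$ and $\langle g,\hat g\rangle\in[1/2,2]$.

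### B.2 Part (a)

**Case $\theta\ge-\beta^2/64$.** Use block I, where $q(\hat z)\ge\frac\mu2\|\hat z\|^2$. Put $\omega=(|\theta|+\beta^2)/20$. We claim that on the disc $\{Q\le0\}$, where $\|z\|\le2$,

$$Q(z^+)\le\Big(1-\frac{\beta\mu}{1+\alpha\mu}\Big)Q(z)-\beta\omega.\tag{10}$$

If $\|z\|\le1/20$, drop the nonpositive $q$ term from (9). Since $\alpha\ge0.4\beta$, the last three terms sum to at most

$$-\tfrac12\max\{\theta,0\}+\frac{\beta^2}{32}-\frac{\beta^2}{10}+O(\mu\beta^2)\le-\omega$$

for $\kappa_0$ large.

If $\|z\|>1/20$, then $\|\hat z\|\ge1/40$ and $q(\hat z)\ge\mu/3200$. The last three terms of (9), and $\omega$ itself, are $O(\beta)=O(c_0\mu)$. This proves (10) for $c_0$ small.

By (10), the disc $\{Q\le-\omega/\mu\}$ is invariant under both kinds of step. It contains the starting point, because $\omega/\mu=O(c_0)$. Since $|Q(z)|\le2\|z\|$ on this disc, $\|z_t\|\ge\omega/(2\mu)$ for all $t$.

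**Case $\theta<-\beta^2/64$.** Use block II. We first show that it stays near zero. Put

$$U_t=\sum_{s\le t}u_{i_s},\qquad\zeta_t=\exp(-\beta U_tJ)e_2-e_2.$$

Every epoch is a permutation, so $|U_t|\le n/2$ and $\|\zeta_t\|\le\beta n/2$. One step from $\zeta_{t-1}$ lands within $O(\beta^2\mu n+\beta^2)$ of $\zeta_t$. By (8),

$$\|z_t\|\le\|z_0\|+O(\beta n+\beta/\mu)\le1/20.$$

Consequently $\|\hat z\|\le1/10$ at every step. From $\hat y=Q(\hat z)-\frac12\|\hat z\|^2$ we get $\hat y^2\le2Q(\hat z)^2+(\hat x^2+\hat y^2)/200$. Together with $Q(\hat z)=Q(z)+O(\beta)$, this gives

$$q(\hat z)=\mu(2\hat y^2-\hat x^2)\le4.2\,\mu Q(\hat z)^2\le9\mu Q(z)^2+O(\mu\beta^2).$$

Also $Q(z)\le1/10$ and $\langle\Delta g,g\rangle=O(\mu)$. Whenever $Q(z)\ge0$, identity (9) now yields

$$\frac{Q(z^+)-Q(z)}\beta\ge-5\mu Q(z)+\frac{|\theta|}2-O(\mu\beta^2)\ge-5\mu Q(z)+\frac{|\theta|}4.$$

Thus $Q\ge|\theta|/(20\mu)$ is preserved, and it holds initially. In this case $|\theta|\ge(|\theta|+\beta^2)/65$, so again $\|z_t\|\ge c(|\theta|+\beta^2)/\mu$ for all $t$. This proves (a).

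*Remark.* In the first case the invariant set is convex and is preserved by each individual step. At $\alpha=\beta/2$, the bound from our starting point therefore also survives iterate averaging and the anchoring of Chae et al. (2024).

### B.3 Part (b)

By (a), it remains to show that $a_K=\frac1K\sum_{k<K}\|z_{kn}\|$ satisfies $\liminf a_K\ge c\beta^2n$.

Take the coordinate $x$ of block III with rate $\lambda\in\{1,2\}$. Define $s=s_\lambda$ by $e^{-s}=1-\beta\lambda(1-\alpha\lambda)$, so that $s=\beta\lambda+O(\beta^2)$. The variable $\xi=-2\lambda x$ evolves by

$$\xi^+=e^{-s}\xi+(1-e^{-s})(\mathbf 1_{i=1}-1/n).$$

Let $\xi_k$ be its value after $k$ epochs. Let $j_k$ be the number of steps that follow component $1$ in the next epoch, and put $m(s)=\frac1n\sum_{j=0}^{n-1}e^{-sj}$. Composing the steps of that epoch gives

$$\eta_k:=\frac{e^{-sj_k}}{m(s)}-1=\frac{n(\xi_{k+1}-e^{-sn}\xi_k)}{1-e^{-sn}}.\tag{11}$$

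The first expression is $O(\beta n)$, and the second is $O((|\xi_k|+|\xi_{k+1}|)/\beta)$. Multiplying these bounds controls $\eta_k^2$, so

$$\log(1+\eta_k)=\eta_k+O\big(n(|\xi_k|+|\xi_{k+1}|)\big).$$

The sequence $\xi_k$ is bounded. Telescoping (11) therefore gives $\frac1K\sum_{k<K}\eta_k=\frac nK\sum_{k<K}\xi_k+o(1)$ as $K\to\infty$. Averaging the logarithms and dividing by $s$,

$$\Big|\frac1K\sum_{k<K}j_k+\frac{\log m(s)}s\Big|\le\frac{Cn}\beta\,a_K+o(1).\tag{12}$$

The positions $j_k$ are the same for both coordinates. The uniform law on $\{0,\dots,n-1\}$ has variance $(n^2-1)/12$, so

$$\frac{\log m(s)}s=-\frac{n-1}2+\frac{s(n^2-1)}{24}+O(s^2n^3).$$

Since $s_2-s_1\ge\beta/2$ and $\beta n\le c_0$, the values at $s_1$ and $s_2$ differ by at least $\beta n^2/100$. Comparing the two instances of (12) gives $\liminf a_K\ge c\beta^2n$. ∎

## C PROOF OF THEOREM 3

Put $\ell=\lceil\log_2n\rceil$, $d_\star=d^2+d$ and $D_0=4d_\star\ell$.

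### C.1 An order for most components

The next lemma uses a binary tree with exchangeable children, as in OAC's recursive orders. We choose the exchanges by vector balancing.

**Lemma 2 (Bounded running cross-term).** *Let at most $n$ pairs $(M_i',b_i')$ sum to zero. Suppose $\|M_i'\|\le2$ and $|b_i'|\le2$, where $|\cdot|$ is a norm on a subspace of $\mathbb R^d$ that dominates the Euclidean norm. The pairs can be ordered so that their prefix sums $S_s',P_s'$ satisfy, for every $s$,*

$$\|S_s'\|\le D_0,\qquad|P_s'|\le D_0,\qquad\Big\|\sum_{j\le s}M_j'P_{j-1/2}'\Big\|\le3dD_0^2.$$

*Proof.* Begin with a Grinberg–Sevast'yanov order for the norm $\max\{\|M\|,|b|\}$. Every interval then has a sum of norm at most $4d_\star$. Halve recursively to obtain a binary tree of depth at most $\ell$.

Exchanging children changes no node's sum. After any exchanges, each prefix is a concatenation of at most $\ell$ nodes. This proves the first two bounds.

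For a sequence $I$ with sums $M_I,b_I$, let $X(I)=\sum_{j\in I}M_j'P'_{j-1/2}$, with prefixes computed inside $I$. Put $Y(I)=X(I)-\frac12M_Ib_I$. Then $Y$ vanishes on singletons, and concatenation gives

$$X(II')=X(I)+X(I')+M_{I'}b_I,$$
$$Y(II')=Y(I)+Y(I')+\tfrac12(M_{I'}b_I-M_Ib_{I'}).$$

Thus $Y$ of a node is a sum of one vector for each internal node of its subtree. Each vector has norm at most $16d_\star^2$. Exchanging the children of a node negates that node's vector and leaves the others unchanged.

Choose the exchanges from the root downward. When a depth is reached, the left-to-right order of its nodes is already fixed. The Bárány–Grinberg theorem signs their vectors so that all initial sums have norm at most $32dd_\star^2$.

Now write a prefix as a concatenation of maximal nodes $I_1,I_2,\dots$. At each depth, the internal nodes contained in the prefix form an initial segment. Hence

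$$\Big\|\sum_jY(I_j)\Big\|\le32dd_\star^2\ell\le2dD_0^2.$$

The remaining terms of $X$ are $\frac12M_{I_j}b_{I_j}$ and $M_{I_{j'}}b_{I_j}$ for $j<j'$. Their norms total at most $D_0^2$. ∎

### C.2 Placing one component per epoch

The next lemma is a perturbed equal-weight quadrature with one node per cell. Bondarenko et al. (2013) likewise move one node per cell to construct spherical designs.

We use Markov's inequality and its $L^1$ version (Hille et al., 1937). For a polynomial $f$ of degree at most $\ell$ on an interval of length $p$, they state that $\|f'\|_q\le C\ell^2\|f\|_q/p$ for $q\in\{1,\infty\}$. Fix an integer $p=\Theta(\ell^2)$ that makes this coefficient at most $1/9$.

**Lemma 3 (Pulse positions).** *For every measurable $\gamma:[0,p]\to[-1/8,1/8]$ there are $x_0,\dots,x_{p-1}\in(0,1)$ such that the function*

$$\sigma(k+x)=\mathbf 1\{x>x_k\}-x\qquad(0<x\le1)$$

*satisfies $\int_0^pf\,(\sigma+\gamma)=0$ for all polynomials $f$ of degree at most $\ell$.*

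*Proof.* Let $f_k$ be the mean of $f$ on $[k,k+1]$, and put $\|f\|_*=\sum_k|f_k|$. On that cell, $|f-f_k|\le\int_k^{k+1}|f'|$. Our choice of $p$ then gives

$$\|f\|_1\le\tfrac98\|f\|_*,\qquad\|f'\|_1\le\tfrac18\|f\|_*.$$

Let $\Psi(f)=\int f(\sigma+\gamma)$, and start with all $x_k=1/2$. Then $|\sigma|\le1/2$ and $\sigma$ has mean zero on each cell, so

$$|\Psi(f)|\le\tfrac12\|f'\|_1+\tfrac18\|f\|_1\le\tfrac14\|f\|_*.$$

Suppose $|\Psi(f)|\le\delta\|f\|_*$ for all $f$. By Hahn–Banach, $\Psi(f)=\sum_ku_kf_k$ for some $|u_k|\le\delta$. Replace each $x_k$ by $x_k+u_k$. The new functional is

$$\sum_k\int_{k+x_k}^{k+x_k+u_k}(f_k-f),$$

whose absolute value is at most $\delta\|f'\|_1\le(\delta/8)\|f\|_*$.

Iterate this correction. Each position moves by at most $\frac14\sum_{j\ge0}8^{-j}=2/7$ in total. The positions therefore stay in $(0,1)$ and converge, and $\Psi=0$ in the limit. ∎

### C.3 Cancelling the moments

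**Lemma 4.** *There is an $\widetilde O(1)$-balanced concatenation of $p$ permutations such that every polynomial $f$ of degree at most $\ell$ satisfies*

$$\Big\|\sum_{t=1}^{pn}f(t)h_t\Big\|\le\widetilde O(1)\max_{[0,pn]}|f|.$$

*Proof.* Let $m=8D_0$. If $n\le2md$, then $n=\widetilde O(1)$ and any permutations work. Assume $n>2md$.

**Reserve components.** Among the unreserved offsets, choose a basis of their span with maximal volume, and reserve its indices. This is a barycentric spanner in the sense of Awerbuch & Kleinberg (2008). Do this $m$ times. In total $a\le md$ indices are reserved. Call the other $n'=n-a$ the *bulk*.

On the span of the bulk offsets, let $|\cdot|$ be the norm with unit ball $\mathrm{conv}\{\pm b_i:i\text{ in the bulk}\}$. It dominates the Euclidean norm.

By Cramer's rule and maximality, each bulk offset has coordinates in $[-1,1]$ in each of the $m$ bases. Averaging the $m$ representations gives linear functionals $c_j$ on this span with

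$$v=\sum_{j\text{ reserved}}c_j(v)\,b_j,\qquad|c_j(v)|\le|v|/m.\tag{13}$$

**Build the permutations.** Centre the bulk pairs at their own mean and order them by Lemma 2. Primes refer to this centred sequence. For each reserved $j$, define

$$\gamma_j(k+x)=c_j\big(P'_{\lceil n'x\rceil-1/2}\big)\qquad(0<x\le1).$$

By (13), $|\gamma_j|\le D_0/m=1/8$. Lemma 3 supplies positions $x_{j,k}$ and a function $\sigma_j$.

In epoch $k\in\{0,\dots,p-1\}$, give the $s$-th bulk index the time stamp $\tau_s=(s-\frac12)/n'$. Give reserved index $j$ the stamp $x_{j,k}$. Visit the indices in increasing order of their stamps, with bulk indices first in ties.

The mean bulk offset is $-\frac1{n'}\sum_{j\text{ reserved}}b_j$. At the step $t_s$ that visits the $s$-th bulk index, we therefore have

$$P_{t_s-1/2}=P'_{s-1/2}+V_k(\tau_s),\qquad V_k(x)=\sum_{j\text{ reserved}}\sigma_j(k+x)\,b_j.\tag{14}$$

The function $V_k$ has norm at most $a$ and total variation at most $2a$. The same formula holds for $S$, with $M_j-\bar M$ in place of $b_j$. Every step is within $a$ steps of a bulk step, so the concatenation is $\widetilde O(1)$-balanced.

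**Estimate the moments.** Normalize $\max|f|=1$, so that $|f'|=O(1/n)$ by Markov's inequality. Since $p=\widetilde O(1)$, we may discard $\widetilde O(1)$ per epoch. In particular, we may discard the reserved steps.

At bulk steps write $M_{i_{t_s}}=M_s'+M_{\rm bulk}$, where $M_{\rm bulk}$ is the mean bulk Jacobian. The partial sums of $M_s'P'_{s-1/2}$ are $\widetilde O(1)$ by Lemma 2. So are those of $M_s'V_k(\tau_s)$, by summation by parts and the variation bound on $V_k$. Since $f$ has variation $O(1)$ on an epoch, a second summation by parts shows that the $M_s'$ terms contribute $\widetilde O(1)$.

It remains to treat the vector multiplied by $M_{\rm bulk}$. For $x\in((s-1)/n',s/n']$ we have $t_s=n(k+x)+O(a+1)$. The bounds on $f'$ and on the variation of $V_k$, together with (13) and (14), give

$$\sum_sf(t_s)P_{t_s-1/2}=n'\sum_{j\text{ reserved}}b_j\int_k^{k+1}f(n\tau)\,(\gamma_j+\sigma_j)(\tau)\,d\tau+\widetilde O(1).$$

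After summing over $k$, each integral vanishes by Lemma 3. ∎

### C.4 From moments to the iterate

*Proof of Theorem 3.* Follow the sequence of Lemma 4 by its mirror image, and repeat. The resulting schedule is palindromic with $N=2pn$ and $D=\widetilde O(1)$. The step cap ensures $\beta N\le1/2$. Since $h_{N+1-t}=-h_t$, there is $\Gamma=\widetilde O(1)$ with

$$\Big\|\sum_{t=1}^Nf(t)h_t\Big\|\le\Gamma\max_{[0,N+1]}|f|\qquad(\deg f\le\ell).\tag{15}$$

Let $A=I-\beta\bar M$ and

$$B_m=\sum_{j=0}^{m-1}A^j=\sum_{j\ge1}\binom mj(-\beta\bar M)^{j-1},$$

so that $I-A^m=\beta\bar MB_m$. Periodicity and $\sum_th_t=0$ give $(I-A^N)w_0=\beta^2\sum_t(A^{N-t}-I)h_t$. Cancelling the invertible factor $\beta\bar M$,

$$B_Nw_0=-\beta^2\sum_{j\ge1}(-\beta\bar M)^{j-1}\sum_{t=1}^N\binom{N-t}jh_t.$$

Since $\|A^j-I\|\le j\beta$, we have $\|B_N^{-1}\|\le2/N$.

For $j\le\ell$, the polynomial $\binom{N-t}j$ is bounded by $N^j$ on $[0,N+1]$, and (15) applies. For $j>\ell$, the inner sum has norm at most $N^{j+1}D$. Therefore

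$$\|w_0\|\le2\beta^2\Big[\Gamma\sum_{j\le\ell}(\beta N)^{j-1}+ND\sum_{j>\ell}(\beta N)^{j-1}\Big]\le4\beta^2\big(\Gamma+ND\,2^{-\ell}\big).$$

As $N2^{-\ell}\le2p$, this is $\widetilde O(\beta^2)$.

The reference orbit equals $w_0$ at period ends and has norm at most $\beta D\le1$ at every epoch end. Lemma 1 now gives both assertions. ∎

## D THE RATE AND THE OFFSET-ONLY EXAMPLE

*Proof of Corollary 1.* For (i), the conditions on $K$ and $T$ imply the step caps of Theorem 3, and $e^{-\beta\mu T/4}=T^{-2}$. Substitute $\beta$ and $\theta=0$ in that theorem.

For (ii), use the units, instance and starting point of Appendix B. Add a coordinate on which every component is $x\mapsto\mu x$, started at $1/2$. If $\beta\le1/(2\mu T)$, this coordinate is at least $\frac12(1-\beta\mu)^T\ge1/4$ at time $T$. Otherwise Theorem 1 gives $\|z_T\|\ge c\beta^2/\mu\ge c/(4\mu^3T^2)$. Since $T\ge\kappa^2$, both cases give the claim. ∎

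*Proof of Proposition 1.* Rescale to $L=2$ and $\rho=1$. Let

$$M_i=\mathrm{diag}(1,\mu)+u_iJ,\qquad b_i=(-1)^{i+1}e_1,$$

where $u_i=1$ for $i\le n/2$ and $u_i=-1$ otherwise. Take the order $(1,\dots,n)$, so that $N=2n$.

By (8), the iterates converge to an $N$-periodic orbit $z_t$. Lemma 1 with $D=n$ gives $z_t=-\beta P_t+O_{n,\kappa}(\beta^2)$. At $\alpha=\beta/2$, the extrapolated point is $z_{t-1/2}+O(\beta^2)$, with an absolute constant once $\beta$ is small. Hence

$$z_t-z_{t-1}=-\beta\big(b_{i_t}+M_{i_t}z_{t-1/2}\big)+O(\beta^3)=-\beta b_{i_t}+\beta^2h_t+O_{n,\kappa}(\beta^3).\tag{16}$$

Summing the first equality over a period gives $\sum_tM_{i_t}z_{t-1/2}=O(N\beta^2)$. Let $\bar z$ be the mean of the orbit. Summation by parts turns this into

$$N\bar M\bar z=\sum_tS_{t-1/2}(z_t-z_{t-1})+O(N\beta^2).$$

The palindrome gives $\sum_tS_{t-1/2}b_{i_t}=0$. For sufficiently small $\beta$, (16) then implies

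$$\bar M\bar z=\frac{\beta^2}N\sum_tS_{t-1/2}h_t+O(\beta^2).$$

On the forward pass, $P_{t-1/2}=e_1/2$ and $S_t=U_tJ$ with $U_t=\min\{t,n-t\}$. The second coordinate of $S_{t-1/2}h_t$ is $-U_{t-1/2}/2$, whose mean is $-n/8$. The backward pass contributes the same amount, because both factors change sign. Thus

$$\mu\bar z_2=-\beta^2\big(n/8+O(1)\big).$$

By (16), the second coordinate varies by only $O(\beta^2n)$ along the orbit. For large $n$ and $\kappa$, every point of the orbit therefore has norm at least $c\beta^2n\kappa$. ∎
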